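\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\numberwithin{equation}{section}
\newcommand{\X}{\mathcal X}
\newcommand{\PP}{\mathcal P}
\newcommand{\R}{\mathbb R}
\newcommand{\N}{\mathbb N}
\newcommand{\cc}[1]{\textup{\texttt{#1}}}
\DeclareMathOperator{\argmin}{arg\,min}
\DeclareMathOperator{\co}{co}
\DeclareMathOperator{\dist}{dist}

\title{From existence of minimizers to statistical consistency:\\
weak continuity conditions in stochastic optimization}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Consistency theorems in the tradition of Wald assume that the loss is lower semi-continuous (\cc{LSC}) in the decision. We derive consistency from the existence of minimizers instead. If a bounded Borel loss is \cc{LSC} in the \emph{data}, and the risk attains its minimum for every countably supported distribution, then empirical optimal values are strongly consistent for all stationary ergodic data. In a correctly specified model whose log-densities are each bounded and continuous, existence of a maximum likelihood estimate for every such distribution implies strong consistency in total variation. Neither result assumes compactness, continuity in the parameter, or an entropy bound. For bounded Borel losses and independent data, we show that approximate empirical minimizers approach the true solution set, for every distribution and compact constraint set, exactly when every risk is sequentially decreasing semi-continuous. In that setting, on compact metric domains, we determine which of the 27 continuity conditions collected by Westerhout, Guo and Nguyen guarantee each of three forms of consistency.
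\end{abstract}

\section{Introduction}

A stochastic program asks for a minimizer of the risk $f_P(x)=\int L(x,\xi)\,P(d\xi)$. It is usually approximated by replacing $P$ with the empirical distribution $P_n$ of a sample. Lower semi-continuity (\cc{LSC}) of the loss in $x$ then plays two roles. On a compact domain it gives a minimizer, and it ensures that the empirical problems converge to the true one.

The first role is well understood. Westerhout, Guo and Nguyen \cite{WGN} collect 27 continuity conditions, from \cc{LSC} down to transfer weak lower continuity (\cc{TWLC}), and map the implications between them. Each condition gives a minimizer on a compact metric space, and \cc{TWLC} is also necessary \cite{TZ}. We ask how far down their diagram the second role survives. The classical argument approximates $L(x,\xi)$ by its infimum over a small ball around $x$, so it stops working as soon as \cc{LSC} is dropped.

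Our approach is to show that a failure of consistency produces a problem with no solution. This problem is obtained by placing summable weights on one infinite sample. Our existence hypotheses therefore concern countably supported distributions, which we call \emph{discrete}. Finitely supported distributions are not enough.

\subsection{Earlier consistency theorems}
The argument of Wald \cite{Wald} underlies the epigraphical laws of large numbers of Artstein and Wets \cite{AW} and Hess \cite{Hess}, and their ergodic version \cite{KW}. Recent extensions allow varying measures and integrands \cite{FKR} or weaker integrability \cite{RS}. All of these retain semi-continuity in the decision. Other approaches use convexity (see, e.g., \cite{Brunel}), dominance conditions on extrema of the empirical criterion \cite{Perlman}, or entropy \cite[ch.~3]{Vapnik}. The last two also give necessary and sufficient conditions, expressed through the behavior of random samples. Our conditions concern only individual deterministic problems.

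\subsection{Consistency from existence}
Theorem \ref{thm:value} treats nonnegative Borel losses that are almost everywhere \cc{LSC} in the data and satisfy a growth condition. It shows that attainment of the minimum, for discrete distributions near $P$, forces the empirical optimal values to converge to $\inf f_P$. For such losses on compact domains, even \cc{TWLC} suffices.

For likelihoods we obtain convergence of the estimator itself. Take any family of positive continuous probability densities on a compact metric space, with respect to a reference probability. Theorem \ref{thm:mle} shows that if every discrete distribution has a maximum likelihood fit, then maximum likelihood is strongly consistent at every member of the family. Existence for ordinary finite samples does not imply this, as the example of Ferguson \cite{Ferguson} shows.

The idea that attainment forces convergence goes back to James \cite{James} and Simons \cite{Simons}. It has unbounded and one-sided versions \cite{COR,COP}, and it has been applied to risk measures \cite{JST}. We combine it with a maximal inequality for empirical infima. We know of no earlier result that derives statistical consistency in this way.

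\subsection{Consistency and \cc{LSC} from above}
With independent data, regularity in the data can be dropped if minimizers exist on every compact set. For bounded Borel losses, Theorem \ref{thm:iff} identifies two conditions of \cite{WGN}, namely \cc{SDSC} and \cc{LSCA}, as the exact hypotheses for two forms of Wald's theorem, when these are required for all distributions and compact constraint sets. On a fixed compact domain, consistency of optimal values separates two neighboring conditions of \cite{WGN}. The condition `uniformly below \cc{LSC} from above' (\cc{UBLSCA}) guarantees it, and the pointwise version (\cc{BLSCA}) does not.

\subsection{Settings that are not considered}
We do not study rates of convergence, or models with unbounded log-likelihood ratios. Our losses are finite. Unlike the \cc{LSC} theory, our results fail if the value $+\infty$ is allowed without restriction.

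Section \ref{sec:def} fixes the terminology and Section \ref{sec:main} states the results. Section \ref{sec:proofs} contains the proofs and counterexamples. The known results that we use are stated in the Appendix.

\section{Definitions}\label{sec:def}

Let $\X$ and $\Xi$ be non-empty Polish spaces. A \emph{loss} is a Borel function $L:\X\times\Xi\to[0,\infty)$. Bounded losses may have either sign, since adding a constant changes nothing. A \emph{distribution} is a Borel probability measure on $\Xi$. We write $Q\phi=\int\phi\,dQ$, and call
\[
f_Q(x)=\int L(x,\xi)\,Q(d\xi)
\]
the \emph{risk} of $Q$. The \emph{data} $\xi_1,\xi_2,\dots$ always form a stationary ergodic sequence with marginal distribution $P$. Independence is assumed only where stated. We put
\[
P_n=\frac1n\sum_{k=1}^n\delta_{\xi_k},\qquad f_n=f_{P_n}.
\]
As in \cite{WGN}, $\liminf_{y\to x}f(y)$ means $\sup_U\inf_Uf$, where $U$ ranges over the neighborhoods of $x$, and `decreasing' means non-increasing.

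\subsection{Continuity conditions}
On metric spaces, the net and sequential conditions of \cite{WGN} agree. Our proofs use only the following five. A function $f:\X\to\overline\R$ is:
\begin{enumerate}
\item \textbf{lower semi-continuous from above} (\cc{LSCA}) at $x$ iff $f(x)\le\lim f(x_n)$ whenever $x_n\to x$ and $(f(x_n))$ is decreasing;
\item \textbf{sequentially decreasing semi-continuous} (\cc{SDSC}) at $x$ iff this inequality holds whenever $x_n\to x$ and $(f(x_n))$ is strictly decreasing;
\item \textbf{uniformly below lower semi-continuous from above} (\cc{UBLSCA}) iff, for some $\alpha>\inf f$, it holds for all $x$ and all $x_n\to x$ with $(f(x_n))$ decreasing and $f(x_n)\le\alpha$;
\item \textbf{regular global infimum} (\cc{RGI}) iff the limit of every convergent minimizing sequence is a minimizer;
\item \textbf{transfer weakly lower continuous} (\cc{TWLC}) at $x$ iff $f(y)\le\inf_Uf$ for some $y\in\X$ and some neighborhood $U$ of $x$.
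\end{enumerate}
When no point is named, a pointwise condition is required everywhere.

\subsection{Consistency conditions}
Let $K\subseteq\X$ be non-empty and compact. A sequence $(x_n)$ in $K$ is \emph{asymptotically minimizing} if $f_n(x_n)-\inf_Kf_n\to0$. We consider three conclusions on $K$:
\begin{itemize}
\item[(V)] almost surely, $\inf_Kf_n\to\inf_Kf_P$;
\item[(D)] almost surely, every asymptotically minimizing sequence has $\dist(x_n,\argmin_Kf_P)\to0$;
\item[(C)] almost surely, every cluster point of every such sequence lies in $\argmin_Kf_P$.
\end{itemize}
The distance to the empty set is $\infty$. Thus both (D) and (C) imply that a minimizer exists.

\subsection{An equivalent definition}
The next fact is known; compare \cite{GZ,Smith}.

\begin{proposition}\label{prop:sdsc}
A function $f$ is \cc{SDSC} iff it attains its infimum on every non-empty compact set.
\end{proposition}
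\begin{proof}
If the infimum over a compact set is not attained, then that set contains a convergent minimizing sequence with strictly decreasing values, and \cc{SDSC} fails at its limit. Conversely, if $x_n\to x$ violates \cc{SDSC}, then $f$ has no minimum on $\{x,x_1,x_2,\dots\}$.
\end{proof}

\section{Implications between existence, continuity and consistency}\label{sec:main}

In the first theorem, the topology of $\X$ is used only for measurability.

\begin{theorem}\label{thm:value}
Let $w\ge0$ be a Borel function with $Pw<\infty$. Suppose that:
\begin{enumerate}
\item for each $x$, the function $L(x,\cdot)$ is \cc{LSC} at $P$-almost every point, and $L(x,\cdot)\le C_xw$ for some finite constant $C_x$;
\item $f_Q$ attains its infimum on $\X$ for every discrete $Q$ with $Qw<\infty$ in some weak neighborhood of $P$.
\end{enumerate}
Then $\inf_\X f_n\to\inf_\X f_P$ almost surely.
\end{theorem}

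\begin{theorem}\label{thm:mle}
Let $\mu$ be a distribution and let $\PP$ be a set of probability densities with respect to $\mu$. Suppose that:
\begin{enumerate}
\item $\log p$ is bounded and continuous for each $p\in\PP$, with bounds that may depend on $p$;
\item $p\mapsto Q\log p$ attains its maximum on $\PP$ for every discrete $Q$.
\end{enumerate}
Let $P$ have density $p_0\in\PP$. Then, almost surely, every sequence $(\hat p_n)$ in $\PP$ with
\[
\liminf_{n\to\infty}P_n\log(\hat p_n/p_0)\ge0
\]
converges to $p_0$ in $L^1(\mu)$. In particular, this holds for maximum likelihood estimators.
\end{theorem}

The remaining theorems assume no regularity in the data beyond measurability.

\begin{theorem}\label{thm:epi}
Let the data be independent and let $f_P$ be finite everywhere. If $f_Q$ is \cc{SDSC} for every discrete $Q$, then $f_n$ almost surely epi-converges to the function $x\mapsto\liminf_{y\to x}f_P(y)$. Moreover, \textup{(V)} holds on each non-empty compact set.
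\end{theorem}

\begin{theorem}\label{thm:iff}
For a bounded loss and independent data, the following are equivalent:
\begin{enumerate}
\item $f_P$ is \cc{SDSC} for every distribution $P$;
\item $f_P$ attains its infimum on $K$ for every $P$ and every non-empty compact $K$;
\item \textup{(D)} holds for every $P$ and every non-empty compact $K$.
\end{enumerate}
Likewise, $f_P$ is \cc{LSCA} for every $P$ iff \textup{(C)} holds for every $P$ and every non-empty compact $K$.
\end{theorem}

\begin{theorem}\label{thm:ub}
Let $\X$ be compact, the loss bounded, and the data independent. If $f_Q$ is \cc{UBLSCA} for every discrete $Q$, then \textup{(V)} holds on $\X$.
\end{theorem}

Together with the counterexamples in Section \ref{sec:counter}, these results settle all 27 conditions of \cite{WGN}.

\begin{corollary}\label{cor:table}
Let $\X$ be compact, the loss bounded, and the data independent. Suppose that the risk of every distribution satisfies a given condition in the following table. The conclusions marked `yes' then hold on $\X$ for every $P$, and those marked `no' can fail.
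\begin{center}\upshape
\begin{tabular}{p{0.62\linewidth}ccc}
\hline
Condition on the risks & (V) & (D) & (C)\\ \hline
\cc{LSC}, \cc{SLSC}, \cc{LPC}, \cc{SLPC}, \cc{SM}, \cc{LM}, \cc{LSCA} & yes & yes & yes\\
\cc{WLC}, \cc{SWLC}, \cc{LQC}, \cc{SLQC}, \cc{PLC}, \cc{SPLC}, \cc{DSC}, \cc{SDSC} & yes & yes & no\\
\cc{UBLSCA}, \cc{UBSLSCA} & yes & no & no\\
\cc{BLSCA}, \cc{BSLSCA}, \cc{RGI}, \cc{ISLSC}, \cc{QRGI}, \cc{SQRGI}, \cc{TLC}, \cc{STLC}, \cc{TWLC}, \cc{STWLC} & no & no & no\\ \hline
\end{tabular}
\end{center}
If, in addition, each $L(x,\cdot)$ is \cc{LSC} at $P$-almost every point, then \textup{(V)} holds for this $P$ under all 27 conditions.
\end{corollary}

\section{Proofs}\label{sec:proofs}

\subsection{Two inequalities}
Let $A\subseteq\X$ be a non-empty Borel set with $\inf_Af_P<\infty$. The variables $S_n=n\inf_Af_n$ are universally measurable and superadditive, and $0\le\mathbb ES_n\le n\inf_Af_P$. Kingman's theorem gives
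\begin{equation}\label{eq:W}
\inf_Af_n\longrightarrow W(A):=\sup_m\mathbb E\inf_Af_m\le\inf_Af_P\qquad\text{almost surely.}
\end{equation}
Both \eqref{eq:W} and the next lemma also hold when $A$ is an abstract set and each $L(x,\cdot)$ is continuous. The infima involved are then upper semi-continuous functions of the data, and hence measurable.

The lemma finds one decision that fits many sample sizes at once. It uses the covering argument familiar from the ergodic theorem \cite{KatW}. A related simultaneous estimate appears in \cite{KM}.

\begin{lemma}\label{lem:max}
For $a>W(A)$, with probability at least $1-W(A)/a$,
\[
\inf_{x\in A}\max_{m\le N}f_m(x)\le a\qquad\text{for every }N.
\]
\end{lemma}
\begin{proof}
Let $B_N$ be the set of data sequences for which the inequality fails at $N$. Call $k$ bad if $(\xi_k,\xi_{k+1},\dots)\in B_N$, and fix $x\in A$. Each bad $k$ begins an interval of at most $N$ indices on which the average of $L(x,\xi_j)$ exceeds $a$. Working from left to right, we cover the bad indices in $[1,n]$ by disjoint intervals of this kind, all contained in $[1,n+N]$. Since $L\ge0$,
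\[
\sum_{j=1}^{n+N}L(x,\xi_j)\ge a\,\#\{k\le n:k\text{ is bad}\}.
\]
The right side does not depend on $x$. Taking the infimum over $A$ and then expectations gives $(n+N)W(A)\ge an\,\mathbb P(B_N)$. Hence $\mathbb P(B_N)\le W(A)/a$. The sets $B_N$ increase with $N$, so their union satisfies the same bound.
\end{proof}

For uniformly bounded functions, the next lemma is Simons' inequality \cite{Simons}. A version for pointwise bounded functions is \cite[thm 10.5]{COR}, but it involves the optimal values of infinite convex combinations. Lemma \ref{lem:max} controls only finite ones, so we prove the form that we need.

\begin{lemma}\label{lem:simons}
Let $g_1,g_2,\dots$ be real functions on a non-empty set $X$, with $\sup_m|g_m(x)|<\infty$ for each $x$. Suppose that every countable convex combination of the $g_m$ attains its infimum, and that $\inf g\le a$ for every finite convex combination $g$. Then
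\[
\inf_{x\in X}\liminf_{m\to\infty}g_m(x)\le a.
\]
\end{lemma}
\begin{proof}
For infinite $I\subseteq\N$, put $M_I=\liminf_{m\in I}g_m$, and let $\co(I)$ be the convex hull of $\{g_m:m\in I\}$. Suppose that $\inf M_\N>a+c$ for some $c>0$. We construct numbers $\lambda_i>0$ and $v_i$, infinite sets $I_i$, and finite nonnegative combinations $h_i$ of the $g_m$ with total weight $1-\lambda_i$, such that
\begin{equation}\label{eq:state}
\sup_{g\in\co(I_i)}\inf(h_i+\lambda_ig)\le v_i,\qquad
\inf(h_i+\lambda_iM_{I_i})>v_i+c\lambda_i.
\end{equation}
Start with $\lambda_0=1$, $v_0=a$, $I_0=\N$ and $h_0=0$.

Given stage $i$, let $v_{i+1}\le v_i$ be the supremum in \eqref{eq:state}. It is finite, because each $g_m$ is bounded below. Put
\[
d=\inf(h_i+\lambda_iM_{I_i})-v_{i+1}>c\lambda_i,\qquad \delta_i=\min\{d/4,2^{-i}\}.
\]
Choose $\eta\in(0,\delta_i]$ with $c\lambda_i(\delta_i+\eta)<\delta_id$. Then choose $u_i\in\co(I_i)$ with $\inf(h_i+\lambda_iu_i)\ge v_{i+1}-\eta$. The function
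\[
\phi(s)=\inf\bigl(h_i+(\lambda_i-s)u_i+sM_{I_i}\bigr),\qquad 0\le s\le\lambda_i,
\]
is finite, concave and upper semi-continuous, so it is continuous. Since $\phi(0)\le v_{i+1}$ and $\phi(\lambda_i)=v_{i+1}+d$, there is $\lambda_{i+1}\in(0,\lambda_i)$ with $\phi(\lambda_{i+1})=v_{i+1}+\delta_i$. Concavity gives $\delta_i\ge-\eta+d\lambda_{i+1}/\lambda_i$. Therefore
\[
\lambda_{i+1}\le\lambda_i/2,\qquad c\lambda_{i+1}<\delta_i.
\]
Set $h_{i+1}=h_i+(\lambda_i-\lambda_{i+1})u_i$. Choose $x_i$ with $(h_{i+1}+\lambda_{i+1}M_{I_i})(x_i)<v_{i+1}+2\delta_i$. The set
\[
I_{i+1}=\{m\in I_i:m>i,\ (h_{i+1}+\lambda_{i+1}g_m)(x_i)<v_{i+1}+2\delta_i\}
\]
is infinite. The first inequality of \eqref{eq:state} holds at stage $i+1$ because $\co(I_i)$ is convex. The second holds because $M_{I_{i+1}}\ge M_{I_i}$ and $c\lambda_{i+1}<\delta_i$.

Now $f=\sum_i(\lambda_i-\lambda_{i+1})u_i$ is a countable convex combination of the $g_m$. Let $J$ be the infinite set of indices used in the $u_i$. For each $i$ we have $f=h_i+\lambda_ir_i$, where $r_i$ is a countable convex combination with indices in $J\cap I_i$. Thus $f(x_i)\le v_{i+1}+2\delta_i$. Since $(v_i)$ is decreasing and $\delta_i\to0$, it follows that $\inf f\le v_i$ for every $i$.

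Fix any $x\in X$. Each $J\setminus I_i$ is finite, so $M_J\ge M_{I_i}$. Also $\min I_i\to\infty$, so $r_i(x)\ge M_J(x)-c$ for large $i$. For such $i$, \eqref{eq:state} gives
\[
f(x)\ge h_i(x)+\lambda_iM_{I_i}(x)-c\lambda_i>v_i\ge\inf f.
\]
Hence $f$ does not attain its infimum, a contradiction.
\end{proof}

\subsection{Implications of existence}

\begin{proof}[Proof of Theorem \ref{thm:value}]
By \eqref{eq:W}, it suffices to show that $\inf f_P\le a$ whenever $a>W(\X)$. Fix a realization of the data for which the conclusion of Lemma \ref{lem:max} holds with $A=\X$, $P_m\to P$ weakly, and $\sup_mP_mw<\infty$. Then the $f_m$ are pointwise bounded, and each finite convex combination of them has infimum at most $a$.

The given neighborhood of $P$ contains a set $\{Q:|Q\phi_j-P\phi_j|\le\epsilon,\ j\le J\}$, where the $\phi_j$ are bounded and continuous. For some $m_0$, this set contains every countable convex combination $Q$ of $\{P_m:m\ge m_0\}$. Such a $Q$ is discrete and has $Qw<\infty$, so $f_Q$ attains its infimum. Lemma \ref{lem:simons} now gives
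\[
\inf_x\liminf_mf_m(x)\le a.
\]
For each $x$, the \cc{LSC} hull of $L(x,\cdot)$ is nonnegative and equals $L(x,\cdot)$ $P$-almost everywhere. The portmanteau theorem therefore gives $\liminf_mf_m(x)\ge f_P(x)$ for every $x$, which completes the proof.
\end{proof}

For Theorem \ref{thm:mle}, we first show that pointwise limits of the model cannot gain mass, even after upper regularization. Write $k^*(\xi)=\inf_U\sup_Uk$, where $U$ ranges over the neighborhoods of $\xi$. This function is upper semi-continuous, whether or not $k$ is measurable.

\begin{lemma}\label{lem:mass}
Under the hypotheses of Theorem \ref{thm:mle}, every bounded function $k$ in the pointwise closure of $\PP$ satisfies $\int k^*d\mu\le1$.
\end{lemma}
\begin{proof}
Suppose that $c=\int k^*d\mu>1$, and let $R$ have density $k^*/c$. The function $\log k^*$ is $R$-integrable, since $k^*\log k^*$ is bounded. Put $\theta=R\log k^*$. By Jensen's inequality,
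\begin{equation}\label{eq:gibbs}
R\log p\le\theta-\log c\qquad\text{for every }p\in\PP.
\end{equation}
By sampling independently from $R$, we find points $z_j$ with $k^*(z_j)>0$ whose empirical distributions converge weakly to $R$, and for which the averages of $\log k^*(z_j)$ converge to $\theta$. Choose $z_j'$ within distance $1/j$ of $z_j$, with $\log k(z_j')\ge\log k^*(z_j)-1/j$. The empirical distributions $\nu_m$ of the $z_j'$ also converge weakly to $R$, and $\liminf_m\nu_m\log k\ge\theta$.

Fix $\theta'\in(\theta-\log c,\theta)$, and discard finitely many $\nu_m$ so that $\nu_m\log k\ge\theta'$ for the rest. A finite convex combination $\nu$ of these has finite support. Since $k$ lies in the pointwise closure of $\PP$, we get $\sup_p\nu\log p\ge\nu\log k\ge\theta'$. Apply Lemma \ref{lem:simons} to the functions $g_m(p)=-\nu_m\log p$ on $\PP$. They converge pointwise to $-R\log p$, so $\sup_pR\log p\ge\theta'$. This contradicts \eqref{eq:gibbs}.
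\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:mle}]
We may replace $\Xi$ by the support of $\mu$. The data are then almost surely dense in $\Xi$. Write $s(p)=\sup\log p\ge0$ and $\theta_0=P\log p_0$.

\emph{Step 1: densities with high peaks have low likelihood.}
For integers $r\ge1$, let $A_r=\{p\in\PP:s(p)>r\}$. On $A_r$ consider the nonnegative loss $\log^-p(\xi)/s(p)$, where $\log^-=\max\{-\log,0\}$. We claim that, for some $r$, either $A_r$ is empty or $W(A_r)>0$.

Otherwise, \eqref{eq:W} gives a dense realization of the data with
\[
\inf_{p\in A_r}\frac1{s(p)}\sum_{j\le N}\log^-p(\xi_j)=0\qquad\text{for all }r,N.
\]
We choose weights $t_i$, densities $p_i$ and data points $z_i$ recursively, for $i\ge1$. First take $t_i\in(0,2^{-i}]$ with $t_i\|\log p_j\|_\infty\le2^{-i}$ for $1\le j<i$. Next take $p_i$ with
\[
s(p_i)>4i/t_i,\qquad \log^-p_i(z_j)\le t_is(p_i)/4\quad\text{for }j<i.
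\]
Finally, take a data point $z_i$ with $\log p_i(z_i)>s(p_i)/2$. Separating the terms $j<i$, $j=i$ and $j>i$ gives
\[
\sum_jt_j\log p_i(z_j)\ge-\frac{t_is(p_i)}4+\frac{t_is(p_i)}2-1\ge i-1.
\]
Thus the discrete distribution proportional to $\sum_jt_j\delta_{z_j}$ has no maximum likelihood fit. This proves the claim.

Suppose that $W(A_r)>\gamma>0$. The Borel function $H(\xi)=\sup_p\log p(\xi)$ is finite, by the hypothesis for $Q=\delta_\xi$. Choose $T\ge0$ with $P(H>T)<\gamma/2$. The positive part of $\log p$ is at most $T+s(p)\mathbf 1_{\{H>T\}}$. Hence, almost surely, for all large $n$ and all $p\in A_r$,
\[
P_n\log p\le T+\gamma s(p)/2-\gamma s(p).
\]
In either case of the claim, there is therefore a constant $S$ such that, almost surely, for all large $n$,
\begin{equation}\label{eq:peak}
P_n\log p\le\theta_0-1\qquad\text{whenever }s(p)>S.
\end{equation}

\emph{Step 2: bounded densities far from $p_0$ have low likelihood.}
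Fix $\epsilon>0$ and suppose that
\[
A=\{p\in\PP:s(p)\le S,\ \|p-p_0\|_1\ge\epsilon\}
\]
is non-empty. For the nonnegative loss $S-\log p(\xi)$ on $A$, we claim that $W(A)>S-\theta_0$.

Suppose not, and fix $\eta>0$ with $4\sqrt\eta<\epsilon$. Lemma \ref{lem:max} gives a realization with $P_m\to P$ weakly, and densities $q_N\in A$, such that
\begin{equation}\label{eq:fit}
P_m\log q_N\ge\theta_0-\eta\qquad\text{for }m\le N.
\end{equation}
Let $B$ belong to a countable base of $\Xi$ and let $\rho$ be rational. If $\mu(B\cap\{q_N>\rho\})$ does not tend to zero, then some $z\in B$ has $q_N(z)>\rho$ infinitely often. Passing to a diagonal subsequence, which preserves \eqref{eq:fit}, we may assume that for each pair $(B,\rho)$,
\begin{equation}\label{eq:dich}
\mu(B\cap\{q_N>\rho\})\to0,\quad\text{or some $z\in B$ has $q_N(z)>\rho$ for all large $N$.}
\end{equation}

Let $k$ be a cluster point of $(q_N)$ in the compact product space $[0,e^S]^\Xi$. By \eqref{eq:fit}, $P_m\log k^*\ge P_m\log k\ge\theta_0-\eta$ for every $m$. The portmanteau theorem gives $P\log k^*\ge\theta_0-\eta$. Using $\log t\le2(\sqrt t-1)$ and Lemma \ref{lem:mass}, we obtain
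\[
-\eta\le\int p_0\log\frac{k^*}{p_0}\,d\mu\le2\int\sqrt{k^*p_0}\,d\mu-2\le-\int\bigl(\sqrt{k^*}-\sqrt{p_0}\bigr)^2d\mu.
\]
By the Cauchy--Schwarz inequality, $\|k^*-p_0\|_1\le2\sqrt\eta$.

Fix $\delta>0$. The countably many sets $B\cap\{k^*>\rho-\delta\}$ with $\sup_Bk<\rho$ cover $\Xi$. For each of these pairs the first alternative in \eqref{eq:dich} holds. Thus the part of each such set on which $q_N>k^*+\delta$ has measure tending to zero. Since $\mu$ is finite, $\mu(q_N>k^*+\delta)\to0$. As $q_N\le e^S$ and $\delta$ is arbitrary, $\int(q_N-k^*)^+d\mu\to0$. Both $q_N$ and $p_0$ integrate to one, so
\[
\epsilon\le\|q_N-p_0\|_1=2\int(q_N-p_0)^+d\mu\le o(1)+4\sqrt\eta.
\]
This contradiction proves the claim.

By \eqref{eq:W}, $\lim_n\sup_{p\in A}P_n\log p<\theta_0$ almost surely. Also $P_n\log p_0\to\theta_0$ almost surely. In view of \eqref{eq:peak}, every sequence $(\hat p_n)$ as in the theorem eventually has $\|\hat p_n-p_0\|_1<\epsilon$. Taking $\epsilon=1,1/2,1/3,\dots$ completes the proof.
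\end{proof}

\subsection{Implications of conditions that hold at a point}\label{sec:point}
In this subsection and the next, the data are independent and $f_P$ is finite. Put
\[
G(x)=\sup\{W(U):U\text{ open},\ x\in U\}\le\liminf_{y\to x}f_P(y).
\]
Applying \eqref{eq:W} to a countable base shows that $f_n$ almost surely epi-converges to $G$. It also follows from \eqref{eq:W} that $W(A\cup B)=\min\{W(A),W(B)\}$. Hence, by taking finite subcovers,
\begin{equation}\label{eq:compact}
W(\X)=\min_\X G\qquad\text{if $\X$ is compact.}
\end{equation}
Given a realization of the data, call a point $y$ \emph{typical} if $f_m(y)\to f_P(y)$.

\begin{lemma}\label{lem:typical}
If $G(x)<a$, then with positive probability $x$ is typical and there are typical points $x_N\to x$ with $f_m(x_N)<a$ for all $m\le N$.
\end{lemma}
\begin{proof}
Fix $a'\in(G(x),a)$, and let $U_N$ be the open ball of radius $1/N$ about $x$. The events $\{\inf_{U_N}\max_{m\le N}f_m\le a'\}$ decrease with $N$. By Lemma \ref{lem:max}, their intersection has probability at least $1-G(x)/a'>0$.

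The Jankov--von Neumann theorem lets us choose $x_N\in U_N$ as a universally measurable function of $\xi_1,\dots,\xi_N$, with $\max_{m\le N}f_m(x_N)<a$ whenever such a point exists. The later observations are independent of $x_N$. By Fubini's theorem and the strong law of large numbers, $x$ and all the $x_N$ are almost surely typical.
\end{proof}

When $G(x)$ is too small, the two iterated limits of $f_m(x_N)$ differ, as in Grothendieck's criterion \cite{Groth}. We turn this into a failure of \cc{SDSC}.

\begin{proof}[Proof of Theorem \ref{thm:epi}]
Suppose that $G(x)<a<b<\liminf_{y\to x}f_P(y)$. Fix a realization and points $x_N$ as in Lemma \ref{lem:typical}. After passing to a subsequence, $f_P(x_N)>b$ for all $N$, and $\kappa_m=\lim_Nf_m(x_N)\in[0,a]$ exists for all $m$.

Let $\Delta$ be the complete metric space of probability vectors in $\ell^1$, with vertices $e_m$. Define
\[
D_N(t)=\sum_mt_m\bigl(f_m(x_N)-\kappa_m\bigr),\qquad t\in\Delta.
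\]
Since $x_N$ is typical, the coefficients are bounded and $D_N$ is continuous. Hence the sets
\[
O_r=\bigcup_{N\ge r}\{t:0<D_N(t)<1/r\},\qquad r\ge1,
\]
are open. To see that they are dense, take a finitely supported $t$ and $\epsilon\in(0,1)$. Since $D_N(t)\to0$, there is $N\ge r$ with $|D_N(t)|<\min\{1/r,\epsilon(b-a)\}$. There is then an $m$ with $f_m(x_N)>b$, so that $D_N(e_m)>b-a$. Along the segment from $t$ to $(1-\epsilon)t+\epsilon e_m$, the function $D_N$ starts below $1/r$ and ends above $0$. The segment therefore meets $O_r$.

The set $O_0=\{t:\sum_mt_m(f_m(x)-\kappa_m)>0\}$ is open and non-empty, because $x$ is typical and $f_P(x)>b$. By Baire's theorem, some $t$ belongs to $O_r$ for every $r\ge0$. Put $Q=\sum_mt_mP_m$ and $\kappa=\sum_mt_m\kappa_m$. Then $Q$ is discrete, a subsequence of $(f_Q(x_N))$ decreases strictly to $\kappa$, and $\kappa<f_Q(x)$. This contradicts \cc{SDSC} at $x$.

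Thus $G(x)=\liminf_{y\to x}f_P(y)$ for every $x$. The hypotheses pass to any non-empty compact $K\subseteq\X$. Applying this identity and \eqref{eq:compact} in the space $K$ gives (V).
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:iff}]
$(1)\Leftrightarrow(2)$ is Proposition \ref{prop:sdsc}, and $(3)\Rightarrow(2)$ holds by definition.

$(1)\Rightarrow(3)$. Let $K_j=\{x\in K:\dist(x,\argmin_Kf_P)\ge1/j\}$. If this compact set is non-empty, then $f_P$ attains its minimum there, so $\min_{K_j}f_P>\min_Kf_P$. By Theorem \ref{thm:epi}, (V) holds on $K$ and on each non-empty $K_j$. Almost surely, every asymptotically minimizing sequence therefore eventually avoids each $K_j$. This is (D).

$\cc{LSCA}\Rightarrow\text{(C)}$. The condition \cc{LSCA} implies \cc{SDSC} and makes $\argmin_Kf_P$ closed. Hence (C) follows from (D).

$\text{(C)}\Rightarrow\cc{LSCA}$. Conclusion (C) gives (2), and hence (1) and (V). A decreasing sequence either has a strictly decreasing subsequence or is eventually constant. So if some $f_P$ is not \cc{LSCA}, there are $x_j\to x$ with $f_P(x_j)=c<f_P(x)$. Let $K=\{x,x_1,x_2,\dots\}$. Almost surely, $\inf_Kf_n\to c$ and $f_n(x_j)\to c$ for each $j$. If $j(n)\to\infty$ slowly enough, then $(x_{j(n)})$ is asymptotically minimizing. Its limit $x$ is not a minimizer, contrary to (C).
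\end{proof}

\subsection{Implications of a condition near the infimum}
For Theorem \ref{thm:ub}, we must construct a single risk that violates \cc{SDSC} at levels arbitrarily close to its infimum.

\begin{proof}[Proof of Theorem \ref{thm:ub}]
Assume that $0\le L\le1$, and suppose that $W(\X)<a<b<\inf f_P$.

\emph{Step 1: choice of a realization.}
For a bounded Borel function $h\ge0$ on $\X$ and numbers $\lambda>0$ and $c$, consider the following statement about the data.
\begin{quote}
$(*)$ If $\limsup_m\inf(h+\lambda f_m)<c$, then there are typical points $y,y_1,y_2,\dots$ with $y_N\to y$ and $\limsup_m\limsup_N(h+\lambda f_m)(y_N)<c$.
\end{quote}
For fixed $h,\lambda,c$, this holds almost surely. Indeed, by \eqref{eq:W} for the loss $h+\lambda L$, its hypothesis has probability zero or one. In the second case, \eqref{eq:compact} and Lemma \ref{lem:typical} for that loss give the conclusion with positive probability. The conclusion defines an analytic set of data sequences. Since $L$ is bounded, neither the hypothesis nor the conclusion changes when finitely many observations are altered. Kolmogorov's zero--one law therefore applies.

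Now let $h$ be a fixed nonnegative linear combination of $f_1,\dots,f_n$. The event $(*)$ belongs to the $\sigma$-field generated by the analytic sets. Conditioning on the first $n$ observations, and using the invariance just noted, shows that it still has probability one. We may thus fix a realization such that:
\begin{itemize}
\item $(*)$ holds for all rational $\lambda>0$ and $c$, and all finite nonnegative rational combinations $h$ of the $f_m$, including $h=0$;
\item the infima of all finite convex combinations of the $f_m$ are bounded by one number smaller than $a$.
\end{itemize}
The second property has positive probability by Lemma \ref{lem:max}.

\emph{Step 2: choice of weights.}
Let $\lambda_i=2^{-i}$, $h_0=0$ and, initially, $n_0=1$. Write $C_i$ for the convex hull of $\{f_m:m\ge n_i\}$. We maintain the inequality
\begin{equation}\label{eq:slope}
v_i:=\sup_{g\in C_i}\inf(h_i+\lambda_ig)<\inf h_i+\lambda_ia.
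\end{equation}
It holds for $i=0$, and it is preserved when $n_i$ is increased.

At stage $i$, apply $(*)$ to $h_i$, $\lambda_i$ and a rational $c$ between the two sides of \eqref{eq:slope}. This gives typical points $y_{i,N}$ converging, as $N\to\infty$, to a typical point $y_i$. Pass to a subsequence so that $\kappa_i(g)=\lim_Ng(y_{i,N})$ exists for every $g=f_m$. By dominated convergence, it then exists for every summable combination of the $f_m$, and can be computed term by term. For each $j\le i$, choose $z_{j,i}$ among the points $y_{j,N}$ with $N\ge i$, so that
\begin{equation}\label{eq:z}
|h_i(z_{j,i})-\kappa_j(h_i)|<\lambda_i(b-a).
\end{equation}
Increase $n_i$ until, for all $m\ge n_i$ and $j\le i$,
\begin{equation}\label{eq:late}
\kappa_i(h_i+\lambda_if_m)<\inf h_i+\lambda_ia,\qquad f_m(y_i)>b,\qquad f_m(z_{j,i})>b.
\end{equation}
The first inequality implies $\kappa_i(f_m)<a$ for $m\ge n_i$.

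With $C_i$ and $v_i$ updated, choose a rational convex combination $u\in C_i$ with $\inf(h_i+\lambda_iu)>v_i-\eta$, where $\eta>0$ is small. Set $h_{i+1}=h_i+\lambda_{i+1}u$ and, initially, $n_{i+1}=n_i$. Convexity of $C_i$ gives $v_{i+1}\le v_i$. Also $\inf h_{i+1}\ge\frac12\inf h_i+\frac12(v_i-\eta)$. Hence
\[
v_{i+1}-\inf h_{i+1}\le\tfrac12(v_i-\inf h_i+\eta)<\lambda_{i+1}a
\]
for sufficiently small $\eta$, and the induction continues.

\emph{Step 3: the limiting risk.}
The limit $f=\lim_ih_i$ is the risk of a discrete distribution. For each $i$ we have $f=h_i+\lambda_ir_i$, where $r_i$ is a countable convex combination of the $f_m$ with $m\ge n_i$. By \eqref{eq:late},
\[
\kappa_j(f)\le\inf h_j+\lambda_ja<\inf h_j+\lambda_jb\le f(y_j).
\]
In particular, $\kappa_j(f)\le\inf f+\lambda_ja$. For $i\ge j$, \eqref{eq:z} and \eqref{eq:late} give
\[
f(z_{j,i})-\kappa_j(f)=h_i(z_{j,i})-\kappa_j(h_i)+\lambda_i\bigl(r_i(z_{j,i})-\kappa_j(r_i)\bigr)>0.
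\]
As $i\to\infty$, we have $z_{j,i}\to y_j$ and $f(z_{j,i})\to\kappa_j(f)$. Along a subsequence, these values therefore decrease strictly to a limit below $f(y_j)$. Given $\alpha>\inf f$, take $j$ so large that $\kappa_j(f)<\alpha$. A tail of this subsequence then violates the definition of \cc{UBLSCA} at level $\alpha$. So $f$ is not \cc{UBLSCA}, a contradiction.
\end{proof}

\subsection{Counterexamples}\label{sec:counter}
In the first four examples, $\Xi=[0,1]$, $P$ is uniform, and the data are independent. We use two compact metrizable spaces.

Let $M$ be the space of distributions on $[0,1]$, with its weak topology metrized by
\[
d(x,Q)^2=\sum_{k\ge1}2^{-k}\Bigl(\int t^k\,x(dt)-\int t^k\,Q(dt)\Bigr)^2.
\]
Then $\int d(x,\delta_\xi)^2Q(d\xi)=d(x,Q)^2+c(Q)$, where $c(Q)=\sum_k2^{-k}\operatorname{Var}_Q(\xi^k)$ is continuous. Also $\mathbb E\,d(P_n,P)^2\le1/n$.

Let $Y$ be the one-point compactification of the disjoint union of the cubes $[0,1]^m$, $m\ge1$. Define
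\[
L_Y(y,\xi)=\mathbf 1\{\xi\notin\{y_1,\dots,y_m\}\}-\frac1{2\sqrt m}\quad\text{for }y\in[0,1]^m,\qquad L_Y(\infty,\xi)=1.
\]
This loss is \cc{LSC} in the data. Each of its risks is \cc{LSC} on $Y\setminus\{\infty\}$ and has a nonnegative lower limit at $\infty$. The risk of $P$ is continuous on $Y$, with minimum $1/2$, whereas $\inf_Yf_n\le-1/(2\sqrt n)$.

\medskip\noindent
\textbf{1. \cc{RGI} implies none of (V), (D) and (C).}
Add an isolated point $x_0$ to $M$, and put
\[
L(x,\xi)=d(x,\delta_\xi)^2+\mathbf 1\{x(\{\xi\})=0\}\quad\text{for }x\in M,\qquad L(x_0,\xi)=c(P)+\tfrac12.
\]
The loss is Borel, since $(x,\xi)\mapsto x(\{\xi\})$ is upper semi-continuous. For any $Q$, the integral of the indicator is at least the non-atomic mass of $Q$, with equality at $x=Q$. Thus $f_Q(x)\ge f_Q(Q)+d(x,Q)^2$ on $M$, and every $f_Q$ is \cc{RGI}.

The unique minimizer of $f_P$ is $x_0$, with value $c(P)+1/2$. However, $f_n(P_n)=c(P_n)\to c(P)$, so $P_n\in M$ minimizes $f_n$ for all large $n$. All three conclusions fail. Each $L(x,\cdot)$ is upper semi-continuous at $P$-almost every point. So the direction of semi-continuity in Theorem \ref{thm:value} cannot be reversed.

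\medskip\noindent
\textbf{2. \cc{UBLSCA} implies neither (D) nor (C).}
Let $\X$ be the disjoint union of $M$ and $Y$. Use $L_Y$ on $Y$, and the loss $d(x,\delta_\xi)^2-d(P,\delta_\xi)^2$ on $M$. Then $f_Q(x)=d(x,Q)^2-d(P,Q)^2$ on $M$. If $Q\ne P$, then $\inf f_Q<0$, and any $\alpha\in(\inf f_Q,0)$ witnesses \cc{UBLSCA}. The risk $f_P$ is continuous, with unique minimizer $P\in M$.

By Markov's inequality, $d(P_n,P)^2<1/(2\sqrt n)$ with probability tending to one. On this event all minimizers of $f_n$ lie in $Y$, so (D) and (C) fail. Theorem \ref{thm:value} applies to this loss. It therefore covers problems in which uniform convergence and epi-convergence to $f_P$ both fail, and its conclusion cannot be extended to minimizers.

\medskip\noindent
\textbf{3. \cc{WLC} does not imply (C).}
On $[-1,1]$, take $L(x,\xi)=\mathbf 1\{x\ge0\}$. This function is \cc{WLC} \cite[sec.~4.3]{WGN}. The minimizers $-1/n$ converge to $0$, which is not a minimizer.

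\medskip\noindent
\textbf{4. Finite supports do not suffice, and infinite losses must be restricted.}
Use $L_Y$ on $\X=Y$, and let $Q$ have finite support. The integral of the indicator then takes finitely many values. Every sequence in $Y\setminus\{\infty\}$ that tends to $\infty$ has a subsequence on which $f_Q$ is strictly increasing. Hence $f_Q$ is \cc{LSCA}. The true risk is continuous, yet (V) fails.

If we replace the loss by $+\infty$ whenever $\xi\notin\{y_1,\dots,y_m\}$, then the risk of every distribution has well-ordered range, and so is \cc{SDSC}. Conclusion (V) still fails.

\medskip\noindent
\textbf{5. Independence cannot be replaced by ergodicity in Theorems \ref{thm:epi}--\ref{thm:ub}.}
Let $\X=\Xi=\R/\mathbb Z$, fix an irrational $\beta$, and put
\[
L(x,\xi)=\begin{cases}-1-(1+|k|)^{-1},&\xi=x+k\beta,\ k\in\mathbb Z,\\0,&\text{otherwise.}\end{cases}
\]
We claim that every $f_Q$ is \cc{LSCA}. Let $x_n\to x$ with $(f_Q(x_n))$ decreasing. We may assume that the $x_n$ are distinct, and that they lie either in pairwise distinct orbits of the rotation or in a single orbit $O$. In the first case, $f_Q(x_n)\to0$. In the second, $f_Q(x_n)\to-Q(O)$ by dominated convergence. If $Q(O)>0$, then $f_Q(x_n)<-Q(O)$ for all $n$, which is impossible for a decreasing sequence with that limit. So the limit is $0\ge f_Q(x)$ in both cases.

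For the ergodic data $\xi_n=\xi_0+n\beta$, with $\xi_0$ uniform, we have $f_P=0$ and $\inf f_n\le-1$. Thus (V) fails. Adding an isolated decision with constant loss $-1/2$ preserves \cc{LSCA} and makes (D) and (C) fail too. For independent data all three conclusions hold, although $L(\cdot,\xi)$ fails to be \cc{LSC} outside a countable set.

\begin{proof}[Proof of Corollary \ref{cor:table}]
We use the implications in item 5 of the Appendix. Theorems \ref{thm:epi}--\ref{thm:ub} give the positive entries, and Examples 1--3 give the negative ones. The final assertion follows from item 4 of the Appendix and Theorem \ref{thm:value} with $w=1$.
\end{proof}

\section*{Appendix}
The proofs rely on the following known results.
\begin{enumerate}
\item Let $\tau$ be an ergodic measure-preserving map of a probability space. If $S_n\ge0$, $S_{n+m}\ge S_n+S_m\circ\tau^n$ and $\sup_n\mathbb ES_n/n<\infty$, then $S_n/n$ converges almost surely to this supremum \cite{Kingman}.
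\item Analytic sets are universally measurable. A Borel subset of a product of Polish spaces has a universally measurable selector on its projection \cite[thms 18.1 and 21.10]{Kechris}.
\item If $Q_n\to Q$ weakly and $\phi$ is \cc{LSC} and bounded below, then $\liminf_nQ_n\phi\ge Q\phi$ (the portmanteau theorem). For stationary ergodic data on a Polish space, $P_n\to P$ weakly almost surely, by Birkhoff's theorem.
\item A function on a compact space attains its infimum iff it is \cc{TWLC} \cite[thm 1]{TZ}.
\item On metric spaces, the conditions in Corollary \ref{cor:table} are related as follows \cite[fig.~2]{WGN}. Those in the first row imply \cc{LSCA}. Those in the second follow from \cc{WLC} and imply \cc{SDSC}. Those in the third are equivalent. Those in the fourth follow from \cc{RGI}. All of them imply \cc{TWLC}.
\end{enumerate}

\end{document}
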